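\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cls}[1]{\mathsf{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Equivalence of Inverse and Forward\\ Mixed Integer Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

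\begin{abstract}
An algorithm for a mixed integer linear optimization problem (MILP) yields one
for its inverse problem. We study the opposite direction, given an inverse
oracle for a single bounded feasible set that accepts only feasible targets.
The answer depends on whether the oracle returns a \emph{certificate}, that is,
feasible points proving its solution optimal. If it does, we show that an MILP
with $r$ integer variables of arbitrary range can be solved from any feasible
point with polynomially many oracle calls, and also in deterministic time
$2^{O(\sqrt{r\log r})}$ times a polynomial. The reduction takes polynomial time
apart from approximating shortest lattice vectors within a polynomial factor.
The same statements hold for the ordinary augmentation oracle, for which
previous bounds were polynomial in the range of the variables or required a
stronger oracle. Without certificates, no subexponential reduction exists under
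the randomized exponential time hypothesis, even for variables in $\{-1,0,1\}$,
and the converse of the theorem of Ahuja and Orlin holds for all classes of
MILPs if and only if $\cls{P}=\cls{UP}\cap\cls{coUP}$.
\end{abstract}

\section{Introduction}

In this paper, we ask how much the ability to solve an inverse integer
optimization problem helps in solving the \emph{forward problem} from which it
comes. \citet{AO} proved that a polynomial algorithm for the forward problem
gives one for the inverse problem. \citet{BR} made the case that the two
problems are equivalent for MILPs, and proposed adding the inverse problem to
the equivalence of optimization and separation of \citet{GLS}. As they point
out, their reductions from the forward problem use target vectors that need not
be feasible. With such a target, the inverse problem can test an arbitrary bound
on the optimal value. In the usual inverse problem, the target is an observed
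\emph{feasible} solution, and those reductions are not available.

We show that for feasible targets the decisive object is the short certificate
of \citet{BR}. An oracle that withholds it can be of no help at all
(Theorems~\ref{th:lower} and~\ref{th:up}). With an oracle that supplies it,
polynomially many calls suffice, and the only computation in our reduction that
is not polynomial is approximate lattice reduction (Theorem~\ref{th:main}). In
particular, every MILP can then be solved in subexponential time
(Theorem~\ref{th:subexp}).

The forward problem is
\begin{equation}\label{eq:milp}\tag{MILP}
\max_{x\in\S} c^\top x,\qquad
\S=\P\cap(\Z^r\times\Re^{n-r}),\qquad \P=\{x\in\Re^n\mid Ax\le b\}.
\end{equation}
Throughout, $\P$ is bounded, $c\in\Q^n$, and some $x^0\in\S$ is given. Each row
$(a_i,b_i)$ is integral and has encoding length at most $\varphi$. We write
$s_i(x)=b_i-a_i^\top x$ for its slack. The system may be explicit, or it may be
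exponentially large and given by a \emph{separation oracle}, which returns a
violated row when the query point is not in $\P$. We put
$L=n+\varphi+\langle c\rangle+\langle x^0\rangle$, where $\langle\cdot\rangle$
denotes encoding length.

\subsection{Formulations}

Fix $p\in\{1,\infty\}$. For an estimate $c$ and a target $x\in\S$, the inverse
problem is
\begin{equation}\label{eq:imilp}\tag{IMILP}
\min\left\{\|c-d\|_p \;\middle|\; d^\top y\le d^\top x\ \ \forall y\in\S\right\}.
\end{equation}

\begin{definition}
An \emph{inverse oracle} for $\S$ takes $c\in\Q^n$ and $x\in\S$ and returns an
optimal solution of~\eqref{eq:imilp}. It is \emph{certifying} if it also returns
a finite set $\E\subseteq\S$ such that replacing $\S$ by $\E$ does not change
the optimal value of~\eqref{eq:imilp}.
\end{definition}

The cutting-plane algorithms of \citet{Wang} and \citet{BR} are certifying, with
$\E$ the set of points they generate. Points of $\S$ also form the certificate
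with which \citet{BR} place dual bound verification for~\eqref{eq:imilp} in
$\cls{NP}$.

All our oracles concern the one set $\S$. An algorithm may choose the objective
and the feasible point, but it may not add a constraint, change a bound, or
introduce a variable.

\subsection{The Augmentation Problem}

An \emph{augmentation oracle} for $\S$ takes $c\in\Q^n$ and $x\in\S$. It returns
some $y\in\S$ with $c^\top y>c^\top x$, or reports that $x$ is optimal. The
improvement may be arbitrarily small.

A certifying inverse oracle answers this question. If the optimal value
of~\eqref{eq:imilp} is zero, then $x$ is optimal. Otherwise $d=c$ violates the
constraint of some $y\in\E$, and this $y$ is an improvement. Conversely,
augmentation is the separation problem for the constraints of~\eqref{eq:imilp}.
Proposition~\ref{prop:gls} below therefore gives an optimal solution together
with polynomially many constraints that prove it optimal. The two oracles are
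thus polynomially equivalent, and we work with augmentation.

\subsection{Previous Work}

For $\S\subseteq\{0,1\}^n$, the situation is well understood. \citet{SWZ} and
\citet{GL} showed that augmentation and optimization are polynomially
equivalent. \citet{Schulz} extended the list of equivalent problems to fifteen,
among them optimality testing and inverse optimization.

For general integer variables, the corresponding bounds depend polynomially on
the range of the variables, and so exponentially on $L$. This applies to the
scaling method of \citet{DM}. It also applies to the method of \citet{Chu},
which starts at a vertex of $\conv(\S)$ and uses only optimality tests.
\citet{SW} obtained a polynomial bound from a stronger oracle, \emph{directed}
augmentation, which prices the positive and negative parts of a step separately.
\citet{LPPP} develop scaling methods for MILPs further.

With no oracle, \eqref{eq:milp} can be solved in time $2^{O(r)}$ times a
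polynomial \citep{Luo}, and the exponential time hypothesis rules out $2^{o(r)}$.
We know of no earlier result showing that ordinary augmentation over a fixed set
improves on this for variables of arbitrary range.

Several of our tools are classical. The rounding of a polytope and the use of
flat directions come from \citet{Lenstra}. Bounding the length of a path by the
number of values of an integral linear function goes back to \citet{KO}, and
parametric versions appear in \citet{Chu}. Our volume argument resembles the
method of simplices of \citet{YL}. What is new is the use of a flat direction to
\emph{change the objective} instead of to branch.

Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:background}
collects the results we cite, and Section~\ref{sec:main} contains the proofs.

\section{A Tilting Algorithm}\label{sec:algo}

Let $\G=\Z^r\times\{0\}^{n-r}$, so that $g^\top y$ is an integer for all
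$g\in\G$ and $y\in\S$. A \emph{tilt} replaces $c$ by $c+\tau g$, where $g\in\G$
and $\tau>0$. To \emph{undo} the tilt is to pass from an optimal solution for
$c+\tau g$ to one for $c$. The oracle can do this in time proportional to the
difference in $g$ between the two solutions. A tilt is therefore cheap to undo
when $g$ varies little over the \emph{cap}
\[
\K=\{y\in\P\mid c^\top y\ge c^\top x\}
\]
of the current point $x\in\S$. We informally call such a direction \emph{flat}.

Algorithm~\ref{alg} first makes a sequence of cheap tilts, without calling the
augmentation oracle. Each of them at least halves the volume of the cap. The
sequence ends when the tilted problem is solved or can be reduced to a face of
$\conv(\S)$. The algorithm makes at most one recursive call, and then undoes its
tilts. Lenstra's algorithm visits every value of a flat direction, so the widths
of successive directions multiply. Here they add.

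The \emph{slice} of $y\in\S$ is $\{z\in\P\mid z_j=y_j,\ j\le r\}$, and a vertex
of a slice is a \emph{basic} point. To \emph{polish} $y$ for $c$ is to replace it
by a vertex of its slice that maximizes $c$. The remaining symbols in the
algorithm are defined in the lemmas it cites.

\begin{algorithm}[tbh]
\caption{\textsc{Solve}$(\P,c,x)$, for $x\in\S$}\label{alg}
\begin{algorithmic}[1]
\Loop
 \State Polish $x$ for $c$. If $x$ maximizes $c$ over $\P$, leave the loop.
 \If{Lemma~\ref{lem:thin} returns a row $i$}
  \State $x\gets\textsc{Solve}(\P\cap\{s_i=0\},c,x)$. Leave the loop.\label{line:thin}
 \EndIf
 \State Compute $W$ by Lemma~\ref{lem:lattice} and $(x',\zeta,\lambda)$ by Lemma~\ref{lem:mult}.
 \If{$W\ne V$ and $\lambda\ge 8\rho\,\zeta(o)$}\label{line:test}
  \State Compute $(\P',\bar x,g)$ by Lemma~\ref{lem:expose}, and set $x\gets\textsc{Solve}(\P',c,\bar x)$.\label{line:expose}
  \State Undo the tilt $Mg$ of Lemma~\ref{lem:face}. Leave the loop.\label{line:undo}
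 \EndIf
 \State Compute and record $(\tau,g)$ by Lemma~\ref{lem:tilt}. Set $c\gets c+\tau g$ and $x\gets x'$.\label{line:tilt}
\EndLoop
\State Undo the recorded tilts in reverse order by Lemma~\ref{lem:walk}, and return $x$.
\end{algorithmic}
\end{algorithm}

\section{Computational Complexity}\label{sec:background}

\subsection{Definitions}

Time is measured in bit operations. An oracle call counts as one step, and
answers are assumed to have polynomial length. An object has \emph{bounded size}
if its encoding length is at most a polynomial in $n+\varphi$, whatever the
objective.

There are finitely many basic points, and their convex hull is $\conv(\S)$. By
Cramer's rule, we can compute an integer $\Delta$ of bounded size with the
following property: every basic point and every vertex of $\P$ has coordinates of
absolute value at most $\Delta$, with a common denominator at most $\Delta$.

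\paragraph{Complexity Classes.}
The class $\cls{UP}$ consists of the languages accepted by a nondeterministic
polynomial-time machine with at most one accepting path on each input. The
decision version of integer factoring lies in $\cls{UP}\cap\cls{coUP}$. The
\emph{randomized exponential time hypothesis} states that for some $\eta>0$, no
randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{\eta N})$.

Consider satisfiability under the promise that there is at most one solution. A
polynomial algorithm for it implies $\cls{NP}=\cls{RP}$ \citep{VV}. A
$2^{o(N)}$ algorithm for it, even on 3-CNF formulas, refutes the randomized
exponential time hypothesis \citep{CIKP}.

\subsection{Optimization and Separation}

\begin{proposition}[\citealp{GLS}, Sections 6.4 and 6.5]\label{prop:gls}
Given a separation oracle for a system whose rows have known bounded encoding
length, one can in polynomial time compute the affine hull of the polyhedron and
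optimize a linear function over it. If the optimum is finite, one can find an
optimal vertex (when vertices exist) and an optimal dual solution supported on
polynomially many rows returned by the oracle.
\end{proposition}

\begin{proposition}[\citealp{FT}]\label{prop:ft}
Given $g\in\Q^j$ and a positive integer $U$, one can find in polynomial time
$\hat g\in\Z^j$ with $\|\hat g\|_\infty\le 2^{4j^3}U^{j(j+2)}$ such that
$g^\top v$ and $\hat g^\top v$ have the same sign for every $v\in\Z^j$ with
$\|v\|_1<U$.
\end{proposition}

\subsection{Lattices}

A \emph{$\gamma$-SVP oracle} takes a basis of a rational lattice and returns a
nonzero lattice vector at most $\gamma$ times as long as a shortest one. Since
the factor $2^n$ is attainable in polynomial time \citep{LLL}, we assume
$1\le\gamma\le2^n$.

\begin{proposition}\label{prop:lattice}
Let $\Gamma$ be a rational lattice of rank $j$.
\begin{enumerate}[label=(\roman*),nosep]
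\item If every nonzero vector of $\Gamma$ has length at least $t$, then the dual
lattice has $j$ linearly independent vectors of length at most $j/t$
\citep{Ban}.
\item A shortest nonzero vector can be found deterministically in time
$2^{O(j)}$ times a polynomial \citep{MV}.
\item For $2\le B\le j$, a $B^{O(j/B)}$-approximate shortest vector can be found
with polynomially many exact computations in rank at most $B$ and polynomial
additional time \citep{GN,ALNS}.
\end{enumerate}
\end{proposition}

\section{Complexity of Forward MILP Given an Inverse Oracle}\label{sec:main}

\subsection{The Certifying Case}

\paragraph{Informal Discussion.}
Measured against the size of the cap, the space splits into two parts. Along a
subspace $W$, the lattice is fine enough that real steps can be rounded. Linear
functions vanishing on $W$ can be rounded to flat directions.

We move $x$ along $W$ until it is pressed against the boundary of $\P$. Linear
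programming duality then gives a valid inequality $\zeta\ge0$ that is nearly
tight at the new point and is parallel to the objective on $W$. Penalizing
$\zeta$ is therefore, up to scaling and rounding, a tilt along a flat direction.
The penalty hardly affects the new point, but it removes most of the cap. This
fails only when the objective is itself close to a flat direction $g$. In that
case, few augmentations reach the face of $\conv(\S)$ on which $g$ is maximal,
and we recurse on that face.

\paragraph{Formal Proofs.}
We begin with the two lemmas that describe how the oracle is used.

\begin{lemma}\label{lem:walk}
Let $g\in\G$ and $\tau>0$. Let $x\in\S$ be optimal for $c+\tau g$, and let $x^*$
be any optimal solution for $c$. From $x$, an optimal solution for $c$ can be
found in at most $1+g^\top(x-x^*)$ rounds, each taking polynomial time with an
augmentation oracle.
\end{lemma}

\begin{proof}
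Since $g$ is constant on slices, polishing for $c$ is polishing for every
$c+\theta g$. We maintain a basic point $x$ that is optimal for $c+\theta_0g$ for
a known $\theta_0>0$. Any such point satisfies $g^\top x\ge g^\top x^*$. It thus
suffices that each round either stops or lowers the integer $g^\top x$.

If $x$ is optimal for $c$, we stop. Otherwise, the values
$\theta\in[0,\theta_0]$ for which $x$ is optimal for $c+\theta g$ form an
interval $[\theta^*,\theta_0]$ with $\theta^*>0$. For basic $y$ with
$g^\top y<g^\top x$, let
\[
\theta(y)=\frac{c^\top(y-x)}{g^\top(x-y)}.
\]
Then $\theta^*$ is one of the numbers $\theta(y)$. These have denominators at
most $D=2q\Delta^3\|g\|_1$, where $q$ is a common denominator of $c$.

By bisection, find $0\le\theta_1<\theta^*\le\theta_2\le\theta_0$ with
$\theta_2-\theta_1<D^{-2}$. Call the oracle at $x$ for $c+\theta_1g$, and polish
its answer to obtain $y$. This point is better than $x$ at $\theta_1$ and no
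better at $\theta_2$. Hence $g^\top y<g^\top x$ and
$\theta(y)\in(\theta_1,\theta_2]$, which forces $\theta(y)=\theta^*$. So $y$ is
optimal for $c+\theta^*g$, and we continue from $y$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $a^\top y\le\beta$ be an integral inequality valid for $\S$, and suppose that
$\S'=\{y\in\S\mid a^\top y=\beta\}$ is nonempty. Put
$M=\lceil2\Delta^2\|c\|_1\rceil+1$. Every maximizer of $c$ over $\S'$ maximizes
$c+Ma$ over $\S$. Moreover, an augmentation call for $\S'$ can be simulated by
one call for $\S$ and one polishing step.
\end{lemma}

\begin{proof}
For $x\in\S'$ and basic $y\in\S\setminus\S'$, we have
$(c+Ma)^\top(y-x)\le2\Delta\|c\|_1-M/\Delta<0$. This gives the first claim. For
the second, call the oracle at $x$ for $c+Ma$. If $x$ is reported optimal, it is
optimal for $c$ over $\S'$. Otherwise, the answer polished for $c+Ma$ lies in
$\S'$ and improves $c$.
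\end{proof}

We now fix one iteration of the loop. Thus $x$ is basic, $y^{\mathrm{LP}}$
maximizes $c$ over $\P$, and $h=c^\top(y^{\mathrm{LP}}-x)>0$. Define
\[
f(y)=\frac{c^\top(y^{\mathrm{LP}}-y)}{h},\qquad \mu(y)=\max\{1,f(y)\}.
\]
Then $f\ge0$ on $\P$, $f(x)=1$, and $\K=\{y\in\P\mid f(y)\le1\}$. The cap has the
same dimension $k\ge1$ as $\P$. Let $V$ be the linear space parallel to
$\aff(\P)$. For an affine function $\zeta$, we write $\nabla\zeta$ for its linear
part restricted to $V$. Vectors $g\in\G$ are also regarded as functionals on $V$.

Following \citet{Lenstra}, we take a $k$-simplex spanned by vertices of $\K$.
Whenever a barycentric coordinate exceeds $2$ in absolute value at some vertex of
$\K$, we exchange that vertex in. Each exchange at least doubles the volume, so
the process takes polynomial time. Let $o$ be the centroid of the final simplex.
For $v\in V$, let $\|v\|$ be the Euclidean length of the change in barycentric
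coordinates along $v$, divided by $4(n+1)$. Let $\|\cdot\|_*$ be the dual norm.
Then $\K$ has diameter at most $1$ and contains the ball of radius $1/\rho$ about
$o$ in $\aff(\P)$, where $\rho=4(n+1)^2$.

For $y\in\P$, the point $\tilde y=y^{\mathrm{LP}}+(y-y^{\mathrm{LP}})/\mu(y)$
lies in $\K$, and $y-\tilde y=(\mu(y)-1)(\tilde y-y^{\mathrm{LP}})$. Therefore
\begin{equation}\label{eq:dist}
\|y-z\|\le\mu(y)\qquad\forall y\in\P,\ z\in\K.
\end{equation}
An affine function $\zeta$ that is nonnegative on $\P$ is nonnegative on the ball
about $o$. Together with~\eqref{eq:dist}, this gives
\begin{equation}\label{eq:lip}
\|\nabla\zeta\|_*\le\rho\,\zeta(o)\qquad\text{and}\qquad
\zeta(y)\le2\rho\,\zeta(o)\,\mu(y)\quad\forall y\in\P.
\end{equation}
In particular, $\|\nabla f\|_*\le\rho$.

Fix a basis $u^1,\dots,u^k$ of $V$ of bounded size, scaled so that
$|a_i^\top u^j|\le1/(2\rho\Delta)$ for all $i$ and $j$. The bound $\varphi$
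suffices to choose the scale, and the basis does not change between iterations.
We normalize volume in $\aff(\P)$ so that $\conv\{o\pm u^j\mid j\le k\}$ has
volume $1$.

\begin{lemma}\label{lem:thin}
In polynomial time, we can do one of the following.
\begin{enumerate}[label=(\roman*),nosep]
\item Find a row $i$ such that $s_i$ is not constant on $\P$, but vanishes at $x$
and at some optimal solution of~\eqref{eq:milp}.
\item Conclude that $\vol(\K)\ge1/2$ and $\|u^j\|\le1$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test whether the points $o\pm u^j$ lie in $\P$. If one of them violates row $i$,
then $s_i$ is not constant and $s_i(o)<1/(2\rho\Delta)$. By~\eqref{eq:lip},
$s_i<1/\Delta$ on $\K$. So $s_i$ vanishes at every basic point in $\K$, including
$x$ and every basic optimal solution.

Otherwise, $\P$ contains the convex hull of these points. On at least half of
this centrally symmetric set, $f\le f(o)\le1$. For each $j$, one of $o\pm u^j$
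likewise lies in $\K$, so $\|u^j\|\le1$.
\end{proof}

From now on we assume that (ii) holds, and we set
\[
\epsilon=\frac1{64n^2},\qquad w=\frac{n^3\gamma^2\rho}{\epsilon},\qquad
\Lambda=V\cap(\Z^r\times\Re^{n-r}).
\]
The next lemma is an algorithmic form of transference. It is the only place where
the SVP oracle is used.

\begin{lemma}\label{lem:lattice}
In polynomial time, with polynomially many $\gamma$-SVP calls in rank at most
$r$, we can compute a subspace $W\subseteq V$ for which the following tasks take
polynomial time.
\begin{enumerate}[label=(\roman*),nosep]
\item Given a rational $v\in W$, find $v'\in\Lambda$ with
$\|v-v'\|\le\epsilon/\rho$.
\item Given a rational functional $\ell$ on $V$ that vanishes on $W$, find
$g\in\G$ with $\|g-\ell\|_*\le w$. If $W=V$, then $g=0$.
\item If $W\ne V$, find $g^0\in\G$ with $0<\|g^0\|_*\le w$.
\end{enumerate}
Each vector $g$ produced in (ii) or (iii) satisfies
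$\|g\|_\infty\le2^{\poly(n+\varphi)}\|g\|_*$.
\end{lemma}

\begin{proof}
Orthogonality refers to $\|\cdot\|$, and we use this inner product to identify
functionals with vectors. Consider the following procedure for a lattice $\Gamma$
and a threshold $t$. Having chosen $v_1,\dots,v_j\in\Gamma$, project $\Gamma$
orthogonally to their span, obtaining $\Gamma_j$. Stop if $\Gamma_j=\{0\}$ or if
the SVP oracle returns a vector of $\Gamma_j$ longer than $t$. Otherwise, lift
the returned vector to $v_{j+1}\in\Gamma$, and subtract an integer combination of
$v_1,\dots,v_j$ so that its Gram--Schmidt coefficients are at most $1/2$ in
absolute value.

The chosen vectors have length at most $nt$, so all numbers have polynomial
length. Their Gram--Schmidt vectors have length at most $t$. The nearest plane
algorithm of \citet{Babai} therefore rounds any point of their span to $\Gamma$
with error at most $nt$.

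Let $C=V\cap(\{0\}^r\times\Re^{n-r})$. The projection $\Gamma$ of $\Lambda$
orthogonally to $C$ is a lattice of rank at most $r$, and $\Lambda=\Gamma+C$. Run
the procedure on $\Gamma$ with $t=\epsilon/(n\rho)$, and put
$W=C+\spn(v_1,\dots,v_j)$. This gives (i).

Suppose that $W\ne V$. The final lattice $\Gamma_j$ spans $W^\perp$, and its
nonzero vectors are longer than $t/\gamma$. By
Proposition~\ref{prop:lattice}(i), its dual $\Gamma_j^*$ contains vectors of
length at most $n\gamma/t$ that span $W^\perp$. Every nonzero projection of
$\Gamma_j^*$ thus has a nonzero vector of at most that length. Run the procedure
on $\Gamma_j^*$ with threshold $t'=n\gamma^2/t$. It cannot stop until the chosen
vectors span $W^\perp$. We can therefore round any $\ell\in W^\perp$ to
$\Gamma_j^*$ with error at most $nt'=w$. The first chosen vector is nonzero and
has length at most $w$.

It remains to represent each $\psi\in\Gamma_j^*$ by a member of $\G$. The
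functional $\psi$ vanishes on $C$ and is integral on $\Lambda$. The first $r$
coordinates of the points of $\Lambda$ are exactly the integer points of a
rational subspace of $\Re^r$. Choose $e_1,\dots,e_m\in\Lambda$ whose first $r$
coordinates form a basis of that lattice. Such a basis extends to a basis of
$\Z^r$, so there are $g_1,\dots,g_m\in\G$ with $g_i^\top e_{i'}=1$ for $i=i'$ and
$0$ otherwise. By the Hermite normal form, these vectors can be computed from $V$
alone and have bounded size. The vector $g=\sum_i\psi(e_i)g_i\in\G$ agrees with
$\psi$ on $V$. Finally, $\|u^j\|\le1$ for all $j$ implies
$\|e_i\|\le2^{\poly(n+\varphi)}$, which gives the bound on $\|g\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:mult}
In polynomial time, we can find $x'\in\S$, an affine function $\zeta$ that is
nonnegative on $\P$, and $\lambda\ge0$, with $\zeta(o)$ and $\lambda$ not both
zero, such that
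\[
\nabla(\zeta-\lambda f)\text{ vanishes on }W,\qquad
f(x')\le1+\epsilon,\qquad \zeta(x')\le2\epsilon\,\zeta(o).
\]
\end{lemma}

\begin{proof}
Solve the linear optimization problem
\[
\sigma^*=\max\{\sigma\mid y\in x+W,\ f(y)\le1,\ \sigma\le\epsilon,\
s_i(y)\ge\sigma s_i(o)\ \forall i\}.
\]
For $\sigma\le\epsilon$, the last constraints say that
$(y-\sigma o)/(1-\sigma)\in\P$, so Proposition~\ref{prop:gls} applies. The point
$(x,0)$ is feasible.

Suppose that $\sigma^*<\epsilon$. An optimal dual solution gives a nonnegative
combination $\zeta$ of the slacks and a number $\lambda\ge0$ such that
$\zeta(o)=1$ and $\zeta+\lambda(1-f)=\sigma^*$ identically on $x+W$. Then
$\zeta(x)=\sigma^*<\epsilon$, and we take $x'=x$.

Suppose that $\sigma^*=\epsilon$. Minimize $f(y)$ subject to $y\in x+W$ and
$s_i(y)\ge\epsilon s_i(o)$ for all $i$. The minimizer $\bar y$ has
$f(\bar y)\le1$. An optimal dual solution gives a nonnegative combination $\zeta$
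of the slacks such that $\zeta-f$ is constant on $x+W$. By complementary
slackness, $\zeta(\bar y)=\epsilon\zeta(o)$. Put $\lambda=1$, and use
Lemma~\ref{lem:lattice}(i) to find $x'\in x+\Lambda$ with
$\|x'-\bar y\|\le\epsilon/\rho$. By~\eqref{eq:lip},
$s_i(x')\ge s_i(\bar y)-\epsilon s_i(o)\ge0$ for all $i$, so $x'\in\S$. The
bounds on $f(x')$ and $\zeta(x')$ follow from~\eqref{eq:lip} in the same way.
\end{proof}

The pair $(\zeta,\lambda)$ may be scaled by any positive number. The next two
lemmas treat the two outcomes of the test in line~\ref{line:test}. Let
$\Delta_0$ be the value of $\Delta$ for the original input polytope, which
contains all the polytopes in the recursion.

\begin{lemma}\label{lem:expose}
Suppose that $W\ne V$ and $\lambda\ge8\rho\,\zeta(o)$. In time $w$ times a
polynomial, with an augmentation oracle, we can find $g,\hat g\in\G$ and
$\bar x\in\S$ with the following properties.
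\begin{enumerate}[label=(\roman*),nosep]
\item The point $\bar x$ maximizes $g$ over $\S$, and $g^\top(\bar x-y)\le16w$
for all $y\in\K$.
\item The vectors $g$ and $\hat g$ have the same maximizers over $\S$, and
$\langle\hat g\rangle\le\poly(n+\langle\Delta_0\rangle)$.
\item The polytope $\P'=\{y\in\P\mid\hat g^\top y=\hat g^\top\bar x\}$ has
smaller dimension than $\P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\lambda>0$, so we may scale to $\lambda=1$. Then~\eqref{eq:lip} gives
$0\le\zeta\le\mu/4$ on $\P$. Apply Lemma~\ref{lem:lattice}(ii) to
$8w\nabla(\zeta-f)$, and add $g^0$ if the result vanishes on $V$. This gives
$g\in\G$, nonzero on $V$, at dual distance at most $2w$ from $8w\nabla(\zeta-f)$.
By~\eqref{eq:dist}, every $y\in\P$ satisfies
\[
\left|\frac{g^\top(y-x)}{8w}-\bigl(\zeta(y)-\zeta(x)+1-f(y)\bigr)\right|
\le\frac{\mu(y)}4 .
\]
On $\P$, the quotient is therefore at most $\mu(y)/2+1-f(y)\le3/2$. On $\K$, it
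is at least $-\zeta(x)-1/4\ge-1/2$. That is,
\[
g^\top(y-x)\le12w\quad\forall y\in\P,\qquad
g^\top(y-x)\ge-4w\quad\forall y\in\K.
\]
Each augmentation for the objective $g$ gains at least $1$. At most $12w$
augmentations, each followed by polishing, thus lead from $x$ to a maximizer
$\bar x$. This proves (i).

Choose $J\subseteq\{1,\dots,r\}$ so that the coordinate functionals indexed by
$J$ form a basis for the span of the first $r$ coordinate functionals on $V$.
There is a nonzero $g'\in\Q^J$ with $g^\top v={g'}^\top v_J$ for all $v\in V$.
Apply Proposition~\ref{prop:ft} to $g'$ with $U=2n\Delta_0+1$, and pad the result
with zeros to obtain $\hat g$. Then $g$ and $\hat g$ have the same sign on every
difference of two points of $\S$, which proves (ii). Signs on unit vectors are
also preserved, so $\hat g\ne0$. As $V$ projects onto $\Re^J$, the vector
$\hat g$ is nonzero on $V$, which proves (iii).
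\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:tilt}
Suppose that $W=V$ or $\lambda<8\rho\,\zeta(o)$, and let
$R_0=65n\rho w/\epsilon$. In polynomial time, we can find $g\in\G$ with
$\|g\|_*\le17n\rho R_0$ and an integer power $\tau$ of $2$ with
$R_0\le h/\tau<2R_0$, such that the following hold for $c'=c+\tau g$ and
$\K'=\{y\in\P\mid{c'}^\top y\ge{c'}^\top x'\}$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\vol(\K')\le\vol(\K)/2$.
\item $g^\top(y-z)\le34n\rho R_0$ for all $y\in\K'$ and $z\in\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that $\zeta(o)>0$. This is immediate if
$\lambda<8\rho\,\zeta(o)$. If $W=V$ and $\zeta(o)=0$, then $\lambda>0$, and
$\nabla\zeta=0$ by~\eqref{eq:lip}. Then $f$ would be constant on $\P$, which it
is not.

Scale so that $\zeta(o)=8n$. Choose $\tau$ as stated, and put
\[
R=h/\tau,\qquad \ell=\frac{\nabla(\zeta-\lambda f)}{1+\lambda}.
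\]
Let $g$ be the result of applying Lemma~\ref{lem:lattice}(ii) to $-R\ell$.
By~\eqref{eq:lip}, $\|\ell\|_*\le8n\rho$, so
$\|g\|_*\le16n\rho R_0+w\le17n\rho R_0$.

Let $\xi=-(1+\lambda)(g/R+\ell)$, a functional on $V$. If $W=V$, then $\xi=0$.
Otherwise $1+\lambda\le65n\rho$. In both cases $\|\xi\|_*\le\epsilon$. Define
\[
F(y)=f(y)+\zeta(y)+\xi(y-x)\qquad(y\in\aff(\P)).
\]
On $V$, we have
\[
\nabla F=(1+\lambda)\left(\nabla f-g/R\right)=-\frac{1+\lambda}{h}\,c'.
\]
Hence $\K'=\{y\in\P\mid F(y)\le F(x')\}$. Lemma~\ref{lem:mult}
and~\eqref{eq:dist} give
\[
F(x')\le(1+\epsilon)+16n\epsilon+\epsilon(1+\epsilon)\le1+19n\epsilon .
\]
Every $y\in\K'$ therefore satisfies
$f(y)+\zeta(y)\le1+19n\epsilon+\epsilon\mu(y)$. As $\zeta(y)\ge0$, this implies
$(1-\epsilon)\mu(y)\le1+19n\epsilon$, and so $\mu(y)\le2$. Now (ii) follows
from~\eqref{eq:dist}. Substituting $\mu(y)\le2$ back, we obtain
\begin{equation}\label{eq:newcap}
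f(y)+\zeta(y)\le1+21n\epsilon\le1+\frac1{2n}\qquad\forall y\in\K'.
\end{equation}

Let $\K^+=\{y\in\P\mid f(y)\le1+1/(2n)\}$. This set is contained in the dilation
of $\K$ about $y^{\mathrm{LP}}$ by the factor $1+1/(2n)$, so
$\vol(\K^+)\le2\vol(\K)$. With $\theta=1/(4n)$, the set
$\K^-=\theta o+(1-\theta)\K^+$ is contained in $\K^+$, and
$\zeta\ge\theta\zeta(o)=2$ on $\K^-$. By~\eqref{eq:newcap},
$\K'\subseteq\K^+\setminus\K^-$. Thus
\[
\vol(\K')\le\bigl(1-(1-\theta)^k\bigr)\vol(\K^+)\le\tfrac14\vol(\K^+)
\le\tfrac12\vol(\K).\qedhere
\]
\end{proof}

With these lemmas in hand, we can prove the main theorems.

\begin{theorem}\label{th:main}
Given $x^0\in\S$, a separation oracle for $\P$, a certifying inverse oracle or an
augmentation oracle for $\S$, and a $\gamma$-SVP oracle, Algorithm~\ref{alg}
solves~\eqref{eq:milp} deterministically in time $\gamma^2\poly(L)$. It makes
$\poly(L)$ SVP calls, on lattices of rank at most $r$ and encoding length
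$\poly(L)$.
\end{theorem}

\begin{proof}
\emph{Correctness.} We use induction on $\dim\P$. In dimension zero, the loop is
left at once. Both recursive calls are on polytopes of smaller dimension, and
both start at a feasible point. Lemma~\ref{lem:face} supplies their augmentation
oracles, with $a=a_i$ or $a=\hat g$.

The call in line~\ref{line:thin} returns an optimal solution for the current
objective, by Lemma~\ref{lem:thin}. The call in line~\ref{line:expose} maximizes
$c$ over the maximizers of $g$ in $\S$. By Lemma~\ref{lem:face} with $a=g$, its
result is optimal over $\S$ for $c+Mg$, so line~\ref{line:undo} produces an
optimal solution for $c$. In every case, the loop is left with an optimal
solution for the current objective. Undoing the recorded tilts gives one for the
initial objective.

\emph{Number of steps.} Each call of \textsc{Solve} makes at most one recursive
call, so there are at most $n+1$ calls. Each level of the recursion adds one
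equation, which is either an existing row or is given by
Lemma~\ref{lem:expose}(ii). The size of the latter depends on $\Delta_0$, not on
the earlier equations. Hence the rows, $\Delta$, and the bases $u^j$ have bounded
size at all levels, in terms of the original $n+\varphi$.

Within one call, $\vol(\K)\le\vol(\P)\le2^{\poly(n+\varphi)}$. Whenever
line~\ref{line:tilt} is reached, $\vol(\K)\ge1/2$, and the tilt at least halves
this volume. Polishing can only shrink the cap. So each call has
$\poly(n+\varphi)$ iterations.

Optimal solutions for $c$ lie in $\K$, and those for $c'$ lie in $\K'$. By
Lemmas~\ref{lem:walk} and~\ref{lem:tilt}(ii), each recorded tilt is undone in at
most $1+34n\rho R_0$ rounds. By Lemma~\ref{lem:expose}(i), line~\ref{line:undo}
takes at most $1+16w$ rounds. Both bounds are $\gamma^2\poly(n)$.

\emph{Encoding lengths.} Every iteration starts from a basic point, so only the
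objective could accumulate length. By Lemmas~\ref{lem:lattice}
and~\ref{lem:tilt}, each recorded $g$ has bounded size. Let $q_0$ be a common
denominator of the input objective, and suppose that $q_02^j$ is a common
denominator of the current one. Then
\[
\frac1{q_02^j\Delta^2}\le h\le2\Delta\|c\|_1 .
\]
Since $\tau$ is a power of $2$ with $h/(2R_0)<\tau\le h$, a tilt increases $j$ by
at most $\log_2(2R_0\Delta^2q_0)$, and multiplies $\|c\|_1$ by at most
$1+2\Delta\|g\|_1$. Each tilt thus \emph{adds} at most $\poly(L)$ to these
lengths, and all objectives have length $\poly(L)$.

Finally, an oracle call at a deeper level becomes one call for the original set,
through at most $n$ nested applications of Lemma~\ref{lem:face}. Each of them
preserves the denominator, adds a polynomial amount to the length of the
objective, and costs one polishing step.
\end{proof}

\begin{theorem}\label{th:subexp}
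Let $r\ge2$. Given $x^0\in\S$, a separation oracle for $\P$, and a certifying
inverse oracle or an augmentation oracle for $\S$, problem~\eqref{eq:milp} can be
solved deterministically in each of the following ways:
\begin{enumerate}[label=(\roman*),nosep]
\item with $\poly(L)$ calls to the two oracles, in time $2^{O(r)}\poly(L)$;
\item in time $2^{O(\sqrt{r\log r})}\poly(L)$;
\item in time $\poly(L)$, if shortest vectors can be approximated within some
polynomial factor in deterministic polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main}. For (i), take $\gamma=1$ and use
Proposition~\ref{prop:lattice}(ii). For (ii), use
Proposition~\ref{prop:lattice}(ii) and (iii) with $B=\lceil\sqrt{r\log_2 r}\rceil$,
solving exactly in ranks below $B$. Both $\gamma=B^{O(r/B)}$ and $2^{O(B)}$ are
then $2^{O(\sqrt{r\log r})}$. Part (iii) is immediate.
\end{proof}

Part (i) should be compared with the exponential number of calls needed when only
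separation is available; see \citet{Basu}. To recall the reason, impose on
$[0,1]^r$ the linear constraints $2\|y-v\|_1\ge1$ for all
$v\in\{0,1\}^r\setminus\{0\}$. No point of the cube violates two of them. A
deterministic algorithm thus needs $2^r-1$ calls to be sure that none has been
omitted, and hence that $x^0=0$ maximizes $\sum_jy_j$.

\subsection{The Case Without Certificates}

\paragraph{Informal Discussion.}
At an interior point of $\conv(\S)$, the only feasible objective is $0$, so an
inverse oracle says nothing about where the other solutions are. We construct a
set with one known interior point, in which every other point reveals the whole
set. The construction must use no auxiliary variables, because the inverse
problem may put weight on all of them. In this subsection, the system $Ax\le b$
is explicit.

\paragraph{Formal Proofs.}

\begin{lemma}\label{lem:hard}
From a CNF formula $\Phi$ on $N$ variables, one can construct in polynomial time
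a pure integer problem with $r=4N+1$ and $0\in\S\subseteq\{-1,0,1\}^r$. If $\Phi$
has exactly one satisfying assignment $\alpha$, then
\begin{enumerate}[label=(\roman*),nosep]
\item $\S\ne\{0\}$, and $\alpha$ can be read from any nonzero point of $\S$, in
particular from any maximizer of the first coordinate; and
\item \eqref{eq:imilp} can be solved in polynomial time for every $c$ and every
target in $\S$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider binary vectors $v=(y,z)$ with entries $y_{ij}$ and $z_{ij}$, for
$i\le N$ and $j\in\{1,2\}$. For a clause $C$, let $C^+$ and $C^-$ index its
positive and negative literals. Impose
\begin{equation}\label{eq:sys}
\begin{aligned}
&\textstyle\sum_{i,j}z_{ij}\le1,\qquad
 \pm(y_{i1}-y_{i2})\le z_{i1}+z_{i2}&&\forall i,\\
&\textstyle\sum_{i\in C^+}y_{ij}+\sum_{i\in C^-}(1-y_{ij})+\sum_{i=1}^N z_{ij}\ge1
 &&\forall C,\ j.
\end{aligned}
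\end{equation}
Suppose that $\alpha$ is the unique solution of $\Phi$. At least one column $j$
of $z$ is zero, and the same column of $y$ must equal $\alpha$. The other column
of $y$ also equals $\alpha$, except that an entry with $z_{ij}=1$ is free. All
such vectors are feasible. The set $X$ of binary solutions thus consists of one
point with $z=0$, and two points for each position $(i,j)$. These $4N+1$ points
are affinely independent, and each reveals $\alpha$.

Now take integer variables $(t,v)$ with $-1\le t\le1$ and $t-1\le2v_l\le t+1$ for
every coordinate $l$. For each inequality $a^\top v\le\beta$ of~\eqref{eq:sys},
put $M=|\beta|+\|a\|_1$ and impose
\[
a^\top v\le\beta+M(1-t),\qquad -a^\top v\le\beta+M(1+t).
\]
For $t=0$, the only solution is $v=0$. For $t=1$, the vector $v$ is binary, the
first inequalities reproduce~\eqref{eq:sys}, and the second are redundant. The
case $t=-1$ is symmetric. Hence
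\[
\S=\{0\}\cup\{\pm(1,v)\mid v\in X\},
\]
which proves (i).

The vectors $(1,v)$ with $v\in X$ span $\Re^r$. For the target $0$, the only
feasible objective is therefore $d=0$. For any other target, we read off
$\alpha$, list the $8N+3$ points of $\S$, and solve~\eqref{eq:imilp} as an
explicit linear optimization problem.
\end{proof}

\begin{theorem}\label{th:lower}
Consider algorithms that solve~\eqref{eq:milp} given $x^0\in\S$ and an inverse
oracle for $\S$. No such algorithm runs in polynomial time unless
$\cls{NP}=\cls{RP}$. None runs in time $2^{o(r)}$ times a polynomial unless the
randomized exponential time hypothesis fails. Both statements hold even for
$\S\subseteq\{-1,0,1\}^r$.
\end{theorem}

\begin{proof}
Given $\Phi$ with at most one solution, run the algorithm for its allotted time
on the instance of Lemma~\ref{lem:hard}, maximizing $t$ from $x^0=0$. Answer its
oracle calls by part (ii) of the lemma. Accept if the output yields a satisfying
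assignment. If $\Phi$ has a solution, all answers are correct and the solution is
found. Since $r=4N+1$, the claims follow from the results of \citet{VV} and
\citet{CIKP} quoted in Section~\ref{sec:background}.
\end{proof}

Theorem~\ref{th:lower} concerns a uniform reduction. One could still hope that
each individual class of problems with an easy inverse has an easy forward
problem. By a \emph{class}, we mean a polynomial-time recognizable set of tuples
$(A,b,r,x^0)$ with $\P$ bounded and $x^0\in\S$.

\begin{theorem}\label{th:up}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item For every class on which~\eqref{eq:imilp} is polynomially solvable for all
$c$ and all feasible targets, \eqref{eq:milp} is polynomially solvable for all
$c$.
\item Statement (a) holds for classes of pure integer problems with variables in
$\{-1,0,1\}$.
\item $\cls{P}=\cls{UP}\cap\cls{coUP}$.
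\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

Assume (b), and take a language in $\cls{UP}\cap\cls{coUP}$. Combining its two
machines gives one with exactly one accepting path on every input $u$, and this
path shows whether $u$ is in the language. The parsimonious Cook--Levin reduction
produces a formula $\Phi_u$ whose unique solution encodes the path. We place
first some unit clauses, on new variables, that spell out $u$ in a
self-delimiting code. Then $u$ can be recovered from the system that
Lemma~\ref{lem:hard} builds from $\Phi_u$, so these systems, with $x^0=0$, form a
class. Its inverse problem is polynomially solvable. By (b), so is its forward
problem, and maximizing $t$ decides the language. This proves (c).

Assume (c), and take a class as in (a). Given an instance and an objective $c$
with common denominator $q$, put $\eta=1/(4nq\Delta^3)$ and
$\tilde c=c+(\eta,\eta^2,\dots,\eta^n)$. The objective $\tilde c$ orders basic
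points lexicographically by $(c^\top y,y_1,\dots,y_n)$. It therefore has a unique
maximizer $x^*$ over $\S$, which is basic and optimal for $c$.

A nondeterministic machine can guess a point in a canonical encoding of bounded
size, check that it lies in $\S$, and check that~\eqref{eq:imilp} has value zero
for this target and the estimate $\tilde c$. Exactly one guess succeeds, namely
$x^*$. So deciding any specified bit of $x^*$ is a problem in
$\cls{UP}\cap\cls{coUP}$. By (c), $x^*$ can be computed in polynomial time.
\end{proof}

Thus the equivalence that \citet{Schulz} established for $\{0,1\}$ fails for
$\{-1,0,1\}$, unless integers can be factored in polynomial time.

\section{Conclusion and Future Directions}

We have examined whether the inverse problem, with feasible targets, can take a
place in the equivalence of optimization and separation. Without certificates it
cannot, even under Cook reductions, unless $\cls{NP}=\cls{RP}$. With
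certificates, the forward and inverse problems are equivalent in the number of
oracle calls, and they are equivalent in running time up to approximate lattice
reduction. Unconditionally, a class of MILPs with a polynomial certifying inverse
algorithm, or a polynomial augmentation algorithm, can be solved from a feasible
point in time $2^{O(\sqrt{r\log r})}$ times a polynomial.

We have not obtained an unconditional polynomial-time reduction, and we do not
know whether one exists. Theorem~\ref{th:subexp}(iii) limits how it could fail.
Any class with a polynomial augmentation algorithm and no polynomial optimization
algorithm would prove that shortest vectors cannot be approximated within any
polynomial factor in polynomial time. It would be interesting to know whether
lattice reduction is in fact necessary, or whether the oracle can be made to find
the flat directions itself.

A second question concerns the starting point. The instances of
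Lemma~\ref{lem:hard} are hard only because the given solution is interior.
Algorithm~\ref{alg} also calls the oracle at points that may be interior, in
Lemma~\ref{lem:expose}. Whether an inverse oracle without certificates suffices
for a subexponential algorithm when a vertex of $\conv(\S)$ is given remains
open.

\end{document}
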